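\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{The Join the Shortest Orbit Queue with $N$ Orbits:\\ Decay Rates and the Cost of Product-Form Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stable Markovian retrial system whose blocked jobs join the shortest of $N\geq3$ orbits. We show that approximating its equilibrium probabilities, on states with at most $n$ jobs per orbit, takes a number of product forms of exact order $n^{N-2}$, in the following sense. For arbitrary retrial rates, consider the nearly balanced states in which the orbits have close to $n$ jobs and are in a suitable fixed strict order. There $O(n^{N-2})$ terms give an exponentially small relative error, while any sum of fewer than $cn^{N-2}$ terms, even with complex parameters, misses some probability by an exponentially large factor. For equal rates, the order is $n^{N-2}$ on the set of all strictly ordered states, if an error factor $e^{\varepsilon n}$ with small $\varepsilon>0$ is allowed. We also obtain exact asymptotics, with a power correction, in an open cone of directions and, for equal rates, the decay rate in every direction. The results hold as well for the ordinary shortest queue system with $N$ exponential servers.
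\end{abstract}

\section{Introduction}
Dimitriou \cite{dim} analysed a single server retrial system in which blocked jobs join the shorter of two orbit queues. He obtained the equilibrium distribution as a series of product forms by the \textit{compensation method} (CM), and proposed the system with more than two orbits as the next target. The practical value of the CM is that very few terms give the probabilities of large states with a small relative error. In this work we ask how many product forms are needed for this purpose with $N$ orbits, by whatever method they are found.

For the ordinary \textit{join the shortest queue} (JSQ) system with two servers, the geometric tail goes back to Kingman \cite{king}, and the CM is due to Adan, Wessels and Zijm \cite{awz90,awz93}. Van Houtum et al.\ \cite{vh92,vh94} extended the CM to a class of walks in higher dimensions, and observed that the procedure is not appropriate for three symmetric JSQ servers. Necessary conditions for exact product-form series in the quarter plane are given in \cite{cbg}. These works do not bound the size of an approximation. For $N$ servers, Kobayashi, Sakuma and Miyazawa \cite{ksm} proved that the shortest queue has an exactly geometric tail when the differences between the queues are \textit{fixed}. Puhalskii and Vladimirov \cite{pv} proved a large deviation principle for the queue length process. Our question depends on the equilibrium probabilities when the differences \textit{grow}.

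\paragraph{Fundamental contribution:} Let $N\geq3$ and let the load be $\rho<1$. Our main result, Theorem \ref{main}, gives matching bounds of order $n^{N-2}$ for the number of product forms.
\begin{itemize}
\item For arbitrary rates, it concerns the states in which all orbits hold between $(1-\eta)n$ and $n$ jobs, for small $\eta$, in a suitable fixed strict order. The order $n^{N-2}$ is the same for every error factor between $1+e^{-\varepsilon n}$ and $e^{\varepsilon n}$, for some $\varepsilon>0$.
\item For equal rates, it concerns all strictly ordered states with at most $n$ jobs per orbit, with error factor $e^{\varepsilon n}$ for any sufficiently small $\varepsilon>0$.
\end{itemize}
The lower bounds put no restriction on the product forms. They may be complex, may depend on $n$, and need not satisfy any balance equation.

The proof rests on two results about the equilibrium distribution. In an open cone of directions we find its exact asymptotics, which contain a power with exponent $-(N-2)/2$ (Theorem \ref{cone}). For equal rates we identify the decay rate in every direction as the value of an explicit convex program in $N$ variables (Theorem \ref{global}). With two orbits the decay rate is linear in the ordered state. With $N$ orbits it is, in that cone, strictly convex in $N-2$ directions, and we show that each such direction costs a factor $n$.

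\paragraph{Application oriented contribution:} In the relay network that motivates \cite{dim}, the orbits are relay buffers. For identical relays, Theorem \ref{global} gives the exponential rate of any pattern of backlogs, such as one relay being empty while the others are congested. Theorem \ref{main} limits the efficiency of every numerical scheme for such networks that is based on product forms.

Section \ref{sec:model} presents the model. The asymptotic results are stated in Section \ref{sec:prel} and proved in the appendices. Section \ref{sec:main} proves the main theorem, and Section \ref{sec:num} gives an example.

\section{Model description and stability condition}\label{sec:model}
A single server without waiting room receives a Poisson stream of rate $\lambda$ and has exponential service times of rate $\mu$. A blocked job joins a shortest of $N\geq3$ orbits, with ties broken uniformly at random. When orbit $i$ is not empty, it retries at rate $\alpha_i>0$. For a vector $x\in\Z_+^N$ of orbit lengths, put
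\[
\alpha=\sum_i\alpha_i,\qquad \alpha(x)=\sum_{i:x_i>0}\alpha_i,\qquad \sigma_i=\frac{\alpha_i}{\alpha},\qquad \rho=\frac{\lambda(\lambda+\alpha)}{\alpha\mu}.
\]
As in \cite{dim2}, we observe the orbits only while the server is busy. After a service completion, the next job comes from the non-empty orbit $i$ with probability $\alpha_i/(\lambda+\alpha(x))$. Choose the time unit so that $\alpha\mu/(\lambda+\alpha)=1$. We obtain an irreducible chain $Q(t)$ on $\Z_+^N$ in which a shortest orbit gains a job at rate $\rho$, and the non-empty orbit $i$ loses one at rate $\sigma_i(x)=\sigma_i(\lambda+\alpha)/(\lambda+\alpha(x))$. We use only the properties
\begin{equation}\label{rates}
\sum_i\sigma_i=1,\qquad \sigma_i(x)=0\text{ if }x_i=0,\qquad \sigma_i(x)\geq\sigma_i>0\text{ if }x_i>0,\qquad \sum_i\sigma_i(x)\leq1.
\end{equation}
They force $\sigma_i(x)=\sigma_i$ when no orbit is empty. The ordinary JSQ system, in which $\sigma_i(x)=\sigma_i1_{\{x_i>0\}}$, also satisfies \eqref{rates}. By \textit{equal rates} we mean $\sigma_i=1/N$ for all $i$.

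We write $|x|$ for the sum of the coordinates of $x$, $\|x\|$ for its Euclidean norm, $\one$ for a vector of ones and $e_i$ for a unit vector. The letters $c,C$ denote positive constants that may change from line to line.

\begin{proposition}\label{stab}
$Q(t)$ is positive recurrent if and only if $\rho<1$. In that case its stationary version $Q$ satisfies $\E z^{\max Q}<\infty$ for $1<z<1/\rho$.
\end{proposition}
\begin{proof}
Let $1<z<1/\rho$. Since $z^{\min x}\leq\sum_i\sigma_iz^{x_i}$, the drift of $\sum_iz^{x_i}$ is at most
\[
(z-1)\Big[(\rho-1/z)\sum_i\sigma_iz^{x_i}+1/z\Big].
\]
Foster's criterion gives positive recurrence. The moment bound follows from \cite[Theorem 14.3.7]{mt}: if a non-negative function has drift at most $C-f$ with $f\geq0$, then $f$ has stationary mean at most $C$. Conversely, in equilibrium the flows between $\{|Q|=j\}$ and $\{|Q|=j+1\}$ balance, so that
\begin{equation}\label{cut}
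\rho\PP(|Q|=j)\leq\PP(|Q|=j+1)\leq\rho\PP(|Q|=j)+\PP(|Q|=j+1,\ \min Q=0).
\end{equation}
The first inequality requires $\rho<1$.
\end{proof}

From now on $\rho<1$ and $p(x)=\PP(Q=x)$. In the retrial system, the orbit vector $x$ has probability $(\lambda/\mu)p(x)$ jointly with a busy server, and $\lambda p(x)/(\lambda+\alpha(x))$ jointly with an idle one. It therefore suffices to study $p$. If $1\leq x_1\leq x_j-2$ for all $j\geq2$, then $p$ satisfies the inner equation
\begin{equation}\label{inner}
(1+\rho)p(x)=\rho p(x-e_1)+\sum_i\sigma_ip(x+e_i).
\end{equation}
A \textit{product form} is a complex multiple of $w^x=w_1^{x_1}\cdots w_N^{x_N}$, where $w\in(\C\setminus\{0\})^N$. On $\{x_1<\cdots<x_N\}$ this is the same as a product form in the minimum $x_1$ and the successive differences, which are the coordinates of the CM. The parameter attached to the minimum is $\gamma=w_1\cdots w_N$.

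\section{Preliminary results}\label{sec:prel}
We use the change of measure known from \cite{fm,ksm}. The \textit{twisted chain} lives on all of $\Z^N$. A smallest coordinate, chosen uniformly, increases at rate $1$, and coordinate $i$ decreases at rate $\rho\sigma_i$. Its image in $\Z^N/\Z\one$ is the \textit{gap chain}, which is irreducible. The following lemma supplies the Lyapunov functions that we need.

\begin{lemma}\label{drift}
Let $\mathcal{L}$ be a generator, and let $F_1,\ldots,F_r$ be positive functions with $\mathcal{L}F_i\leq C_0F_i$ and $F_r\equiv1$. Suppose that there is $\kappa>0$ with the following property. For all $i<r$ and $R>0$ there is $C(i,R)\geq1$ such that, at each state, at least one of
\[
\text{\rm(a) }\mathcal{L}F_i\leq-\kappa F_i,\qquad \text{\rm(b) }F_i\leq R^{-1}\max_jF_j,\qquad \text{\rm(c) }F_i\leq C(i,R)\max_{j>i}F_j
\]
holds. Then some $W=\sum_ia_iF_i$ with all $a_i\geq1$ satisfies $\mathcal{L}W\leq C-\kappa W/2$. In particular, for a positive recurrent chain with bounded rates, every $F_i$ has a finite stationary mean.
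\end{lemma}
\begin{proof}
Take $C_0\geq0$, $\delta=\kappa/(2r(\kappa+C_0))$, $a_1=1$ and $a_{i+1}=a_iC(i,a_i/\delta)/\delta$. Use the hypothesis with $R=a_i/\delta$. In cases (b) and (c) we have $a_iF_i\leq\delta W$. Hence $\mathcal{L}W\leq-\kappa W+(\kappa+C_0)(r\delta W+a_r)$.
\end{proof}

Let $A(x)$ be the set of indices at which $x$ is minimal. For a non-empty set $B$ of indices, let $\bar x_B$ be the mean of $(x_i)_{i\in B}$, and let $\sigma_B=\sum_{i\in B}\sigma_i$.

\begin{lemma}\label{gap}
The gap chain is positive recurrent. Under its stationary distribution $\psi$, the function $|x|-N\min x$ has a finite exponential moment.
\end{lemma}
\begin{proof}
For $t>0$ put $W_B(x)=\exp(t(|x|-N\bar x_B))$. List these functions by increasing size $k$ of $B$, so that the last one equals $1$. If $A(x)\not\subset B$, then $W_B(x)\leq W_{B\cup A(x)}(x)$, which is case (c). If $A(x)\subset B$, then $\mathcal{L}W_B(x)=\kappa_B(t)W_B(x)$, where
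\begin{equation}\label{kappa}
\kappa_B(t)=e^{-\tau}-1+\rho\sigma_B(e^{\tau}-1)+\rho(1-\sigma_B)(e^{-t}-1),\qquad\tau=t(N-k)/k.
\end{equation}
For $k<N$ we have $\kappa_B'(0)=-(1-\rho\sigma_B)(N-k)/k-\rho(1-\sigma_B)<0$, so (a) holds for small $t$. The function $W$ of Lemma \ref{drift} is at least $\exp(t(|x|-N\min x))$. Its sublevel sets in $\Z^N/\Z\one$ are therefore finite, and both claims follow.
\end{proof}

We regard $\psi$ as a function on $\Z^N$ with $\psi(x+\one)=\psi(x)$. The next theorem adds a uniform error term to the result of \cite{ksm}, and covers the retrial model.

\begin{theorem}\label{first}
There is $c_*>0$ such that, uniformly in $x\in\Z_+^N$,
\[
p(x)=\rho^{|x|}\big(c_*\psi(x)+O(\rho^{(\max x)/2})\big).
\]
Moreover, there is $\eta_0\in(0,1)$ such that, uniformly for $\min x\geq(1-\eta_0)\max x$,
\begin{equation}\label{rel}
p(x)=c_*\rho^{|x|}\psi(x)\big(1+O(\rho^{(\max x)/4})\big).
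\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Next we let the differences grow. Put $d=N-1$ and $y=(x_2-x_1,\ldots,x_N-x_1)\in\Z^d$, indexed by $2,\ldots,N$, and write $\psi(y)$ for $\psi(x)$. While orbit 1 is strictly the shortest, the jumps of $y$ have the law
\[
\nu(-\one)=\frac1{1+\rho},\qquad\nu(\one)=\frac{\rho\sigma_1}{1+\rho},\qquad\nu(-e_j)=\frac{\rho\sigma_j}{1+\rho}\quad(2\leq j\leq N).
\]
Hence
\begin{equation}\label{psirec}
\psi(y)=\sum_v\nu(v)\psi(y-v)\qquad\text{if }\min y\geq2.
\end{equation}
Define
\[
\varphi(\theta)=\sum_v\nu(v)e^{\theta\cdot v},\qquad I(y)=\max\{\theta\cdot y:\varphi(\theta)\leq1\}.
\]
The walk with step law $\nu$ is irreducible on $\Z^d$ and has non-zero mean. So $\{\varphi\leq1\}$ is compact and strictly convex, with a smooth boundary. For $y\neq0$ the maximizer $\theta(y)$ is the unique boundary point whose outer normal points along $y$. It is continuous in $y$, and $\nabla I(y)=\theta(y)$. Since each boundary point has only one normal,
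\begin{equation}\label{strict}
I(v)>\theta(y)\cdot v\qquad\text{unless $v$ is a non-negative multiple of $y$.}
\end{equation}

\begin{theorem}\label{cone}
Let $\sigma_1$ be the second largest of the rates, counted with multiplicity. There are a non-empty open cone $U\subset(0,\infty)^d$ and a positive continuous function $a$ on $U$, constant along rays, such that
\[
\psi(y)\sim a(y)\,\|y\|^{-(N-2)/2}e^{-I(y)}\qquad\text{as }\|y\|\to\infty,
\]
uniformly on closed subcones of $U$. For equal rates, $U$ can be chosen to contain $\one$.
\end{theorem}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

For equal rates we can treat every direction, including those with empty orbits. For $\omega\in\R^N$ and $1\leq k\leq N$, let $\bar\omega_k=(\omega_1+\cdots+\omega_k)/k$ and
\[
H_k(\omega)=\rho(e^{\bar\omega_k}-1)+\frac kN(e^{-\bar\omega_k}-1)+\frac1N\sum_{j>k}(e^{-\omega_j}-1).
\]
This convex function describes a period in which the $k$ shortest orbits share the arrivals. With $x^{\uparrow}$ the increasing rearrangement of $x$, put
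\[
\Omega=\{\omega:\omega_1\leq\cdots\leq\omega_N,\ H_k(\omega)\leq0\text{ for all }k\},\qquad J(x)=\max_{\omega\in\Omega}\omega\cdot x^{\uparrow}.
\]

\begin{theorem}\label{global}
For equal rates, uniformly as $|x|\to\infty$ in $\Z_+^N$,
\[
\log p(x)=-J(x)+o(|x|)\qquad\text{and}\qquad\log\big(\rho^{|x|}\psi(x)\big)=-J(x)+o(|x|).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

The proof exhibits a cheapest way to reach a large state. All orbits first grow together. They then drain, and the longer orbits successively leave the group that shares the arrivals.

\section{The number of product forms}\label{sec:main}
For a finite set $\mathcal{S}$ of states and $\Lambda>1$, let $K(\mathcal{S},\Lambda)$ be the least number of product forms whose sum $F$ satisfies
\[
\Lambda^{-1}p(x)\leq|F(x)|\leq\Lambda p(x)\qquad\text{for all }x\in\mathcal{S}.
\]
We consider the sets
\[
\mathcal{S}_n=\{x:0\leq x_1<\cdots<x_N\leq n\},\qquad\mathcal{S}_n^{\eta}=\{x\in\mathcal{S}_n:x_1\geq(1-\eta)n\}.
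\]
For fixed $\eta>0$, both contain of order $n^N$ states.

\subsection{Step 1: Construction of the approximation}
\begin{proposition}\label{upper}
For any labelling of the orbits and any $n\geq3$, the function $\rho^{|x|}\psi(x)$ coincides on $\mathcal{S}_n$ with a sum of at most $2(N-1)n^{N-2}$ product forms. Each of them satisfies \eqref{inner} and has $\gamma=\rho^N$.
\end{proposition}
\begin{proof}
For $u\in(\C\setminus\{0\})^d$ write $\Pi=u_2\cdots u_N$ and
\[
\Phi(u)=(1+\rho)\Big(1-\sum_v\nu(v)u^{-v}\Big)=1+\rho-\Pi-\rho\sigma_1/\Pi-\rho\sum_{j\geq2}\sigma_ju_j.
\]
This Laurent polynomial has no repeated factor. Otherwise all the derivatives $u_j\partial_j\Phi$ would vanish on a hypersurface, which is infinite because $d\geq2$. But their vanishing means that all the numbers $\rho\sigma_ju_j$ equal $\xi:=\rho\sigma_1/\Pi-\Pi$. Then $\Pi$ is a fixed multiple of $\xi^d$, which leaves finitely many values of $\xi$.

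Let $V$ be the span of the functions $y\mapsto u^y$ with $\Phi(u)=0$, restricted to $\{1,\ldots,n\}^d$. A vector $(b_y)$ annihilates $V$ if and only if $\sum_yb_yu^y$ vanishes on $\{\Phi=0\}$. By the Nullstellensatz, this means that $\sum_yb_yu^y=\Phi(u)R(u)$ for a Laurent polynomial $R$. In each variable the extreme exponents of $\Phi$ are $\pm1$, so the possible $R$ are exactly those with exponents in $\{2,\ldots,n-1\}^d$. Hence
\[
\dim V=n^d-(n-2)^d\leq2dn^{d-1}.
\]
By \eqref{psirec}, each such vector $(b_y)$ also annihilates $\psi$. So the restriction of $\psi$ lies in $V$, and is a combination of at most $\dim V$ of the functions $u^y$. Finally, $\rho^{|x|}u^y=w^x$ with $w_1=\rho/\Pi$ and $w_j=\rho u_j$, and $\Phi(u)=0$ is equation \eqref{inner} for $w^x$.
\end{proof}

\subsection{Step 2: A sharp peak requires many product forms}
The next lemma is in the spirit of Tur\'an's power sum inequalities \cite{turan}. Its proof borrows the division argument of the Malgrange--Ehrenpreis theorem \cite[Chapter 8]{rudin}. We use Mahler's inequality \cite{mahler}: if a polynomial in $r$ variables has degree at most $D$ in each, then the sum of the moduli of its coefficients is at most $2^{rD}$ times the geometric mean of its modulus on the unit torus.

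\begin{lemma}\label{peak}
For $r\geq1$ and $\beta>0$ there is $c>0$ such that the following holds for all large integers $L$. If $F:\Z^r\to\C$ is a sum of $K$ product forms, $F(0)\neq0$, and
\[
|F(j)|\leq e^{-\beta L}|F(0)|\qquad\text{for }L/2\leq\|j\|_\infty\leq L,
\]
then $K\geq cL^r$.
\end{lemma}
\begin{proof}
Normalize $F(0)=1$, and let $D=\lfloor K^{1/r}\rfloor$. We may assume $D\leq L/2$. The translates of $F$ span a space of dimension at most $K<(D+1)^r$. So there is a polynomial $R(u)=\sum_ib_iu^i$, with $i\in\{0,\ldots,D\}^r$ and $\max_i|b_i|=1$, such that $\sum_ib_iF(j-i)=0$ for all $j$.

Let $G(u)=\sum_{\|j\|_\infty\leq L}F(j)u^j$. The coefficient of $u^j$ in $RG$ vanishes unless the cube $j-\{0,\ldots,D\}^r$ meets both $[-L,L]^r$ and its complement. In that case $\|j\|_\infty\leq2L$, and the hypothesis bounds the coefficient by $(D+1)^re^{-\beta L}$.

The mean of $G$ on the unit torus is $1$, so $|G(\zeta)|\geq1$ at some point $\zeta$ of that torus. Put $\delta=\min\{1/2,\beta/(8r)\}$. Let $\mathcal{M}$ denote the geometric mean of the modulus over the small torus $\{u:|u_l-\zeta_l|=\delta,\ 1\leq l\leq r\}$. There $|u^j|\leq(1-\delta)^{-2rL}\leq e^{\beta L/2}$ for $\|j\|_\infty\leq2L$. Therefore
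\[
\mathcal{M}(R)\mathcal{M}(G)=\mathcal{M}(RG)\leq(4L+1)^{2r}e^{-\beta L/2}.
\]
Since $\log|G|$ is subharmonic in each variable, $\mathcal{M}(G)\geq|G(\zeta)|\geq1$. Each point of the unit torus has the form $\zeta+\delta\xi$ with $\|\xi\|_\infty\leq2/\delta$. Mahler's inequality for $\xi\mapsto R(\zeta+\delta\xi)$ thus gives
\[
1=\max_i|b_i|\leq\max_{|u_1|=\cdots=|u_r|=1}|R(u)|\leq(4/\delta)^{rD}\mathcal{M}(R).
\]
Hence $(4/\delta)^{rD}\geq(4L+1)^{-2r}e^{\beta L/2}$. So $D\geq cL$ for large $L$, and $K\geq D^r$.
\end{proof}

\subsection{Step 3: The lower bound and the main result}
Choose orbit 1 as in Theorem \ref{cone}. The open cone $U$ contains a vector with distinct coordinates, and we label the other orbits so that this vector is increasing. This labelling is fixed for the rest of the section. For equal rates $\psi$ is symmetric, so every labelling will do.

\begin{proposition}\label{lower}
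Let $0<\eta\leq\eta_0$. There are $c,\varepsilon>0$ and, for large $n$, sets $\mathcal{T}_n\subset\mathcal{S}_n^\eta$ with $K(\mathcal{T}_n,e^{\varepsilon n})\geq cn^{N-2}$. On $\mathcal{T}_n$, the minimum and all successive differences are at least $cn$.
\end{proposition}
\begin{proof}
Let $r=N-2$. Take a strictly increasing integer vector $y^0\in U$. After multiplying it by a large integer, $y^0+(v,0)$ lies in $U$ and is strictly increasing for all $v\in[-1,1]^r$. Put $L=\lfloor\eta n/y^0_N\rfloor$. For $j\in\Z^r$, let $x(j)$ be the vector with $x_N=n$ and differences $y(j)=Ly^0+(j,0)$. The set $\mathcal{T}_n=\{x(j):\|j\|_\infty\leq L\}$ lies in $\mathcal{S}_n^\eta$ and has the last property in the statement.

Let $\theta=\theta(y^0)$ and $\Delta(v)=I(y^0+(v,0))-\theta\cdot(y^0+(v,0))$. Then $\Delta(0)=0$. By \eqref{strict} and compactness, there is $\beta>0$ with $\Delta(v)\geq2\beta$ for $1/2\leq\|v\|_\infty\leq1$.

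Suppose that a sum $F$ of $K$ product forms approximates $p$ on $\mathcal{T}_n$ within the factor $e^{\varepsilon n}$. The function $\tilde F(j)=F(x(j))\rho^{-|x(j)|}e^{\theta\cdot y(j)}$ is a sum of $K$ product forms in $j$. By \eqref{rel} and Theorem \ref{cone},
\[
\big|\log|\tilde F(j)|+L\Delta(j/L)\big|\leq\varepsilon n+O(\log n)\qquad\text{for }\|j\|_\infty\leq L.
\]
Take $\varepsilon=\beta\eta/(4y_N^0)$. For large $n$ we get $|\tilde F(j)|\leq e^{-\beta L}|\tilde F(0)|$ whenever $L/2\leq\|j\|_\infty\leq L$, and Lemma \ref{peak} applies.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $N\geq3$ and $\rho<1$.
\begin{enumerate}
\item For arbitrary rates, label the orbits as above and let $0<\eta\leq\eta_0$. There are $c,\varepsilon>0$ such that, for all large $n$,
\[
cn^{N-2}\leq K(\mathcal{S}_n^\eta,e^{\varepsilon n})\leq K(\mathcal{S}_n^\eta,1+e^{-\varepsilon n})\leq2(N-1)n^{N-2}.
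\]
\item For equal rates, there are $c,\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$ and all large $n$,
\[
cn^{N-2}\leq K(\mathcal{S}_n,e^{\varepsilon n})\leq2(N-1)n^{N-2}.
\]
\end{enumerate}
The upper bounds are achieved by sums that are positive on $\mathcal{S}_n$ and whose terms satisfy \eqref{inner}.
\end{theorem}
\begin{proof}
The lower bounds follow from Proposition \ref{lower}, because $\mathcal{T}_n\subset\mathcal{S}_n^\eta\subset\mathcal{S}_n$, and they persist when $\varepsilon$ is decreased. For the upper bounds, multiply the sum in Proposition \ref{upper} by $c_*$. Its relative error on $\mathcal{S}_n^\eta$ is $O(\rho^{(1-\eta)n/4})$ by \eqref{rel}. For equal rates, Theorem \ref{global} shows that its ratio to $p$ is $e^{o(n)}$, uniformly on $\mathcal{S}_n$.
\end{proof}

The upper bounds assert existence, since the coefficients depend on $\psi$, for which we give no closed form. We do not prove an upper bound on all of $\mathcal{S}_n$ for unequal rates, or with a bounded error factor.

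The lower bound also excludes, for arbitrary rates, series of the kind that the CM produces in two dimensions. Write $z=(x_1,x_2-x_1,\ldots,x_N-x_{N-1})$.

\begin{corollary}
With the above labelling, there is no $z^0\in\Z_+^N$ such that $p(x)=\sum_kc_k\xi_k^{z-z^0}$ for all $z\geq z^0$, where $\sum_k|c_k|<\infty$, the $\xi_k$ lie in the closed unit polydisc of $\C^N$, and $\xi_{k,1}\cdots\xi_{k,N}\to0$.
\end{corollary}
\begin{proof}
On $\mathcal{T}_n$ we have $p\geq e^{-Cn}$, while the terms with $|\xi_{k,1}\cdots\xi_{k,N}|\leq\delta$ contribute $O(\delta^{cn})$. Fix $\delta$ with $\delta^c<e^{-C}$. The finitely many other terms approximate $p$ on $\mathcal{T}_n$ within a factor $2$ for all large $n$. This contradicts Proposition \ref{lower}.
\end{proof}

\section{Numerical example}\label{sec:num}
For equal rates, let $u$ be the unique root in $(0,1)$ of
\[
Nu^{N-1}+\rho u^{1-N}+\rho(N-1)u=N(1+\rho).
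\]
Then $\theta(\one)=\log(1/u)\one$. Theorems \ref{first} and \ref{cone} give, as $n\to\infty$ with $m\geq n/\eta_0$,
\[
p(m,m+n,\ldots,m+n)\sim C\,n^{-(N-2)/2}\gamma_0^m\delta_0^n,\qquad\gamma_0=\rho^N,\quad\delta_0=(\rho u)^{N-1}.
\]
Setting $N=2$ in this formula gives $\gamma_0=\rho^2$, $\delta_0=\rho^2/(2+\rho)$ and no power of $n$, which is the initial term of the CM in \cite{dim}. Now take three orbits with $\lambda=3$, $\mu=10$ and $\alpha_i=3$. Then $\rho=2/5$ and $u=1/3$, so that
\[
p(m,m+n,m+n)\sim C\,n^{-1/2}(8/125)^m(4/225)^n.
\]
For this system, the numbers of product forms in Theorem \ref{main} grow linearly in $n$.

\appendix
\section{Proof of Theorem \ref{first}}\label{appA}
Write $S=|Q|$ and $M=\max Q$. Both in $Q(t)$ and in the twisted chain, the maximum can rise from $k$ to $k+1$ only out of the state $k\one$.

\paragraph{A tail bound.} For $k\geq1$, let $E_j$ be the event that $M=k$ and exactly $j$ orbits have length $k$. Let $\sigma_*=\min_i\sigma_i$. Balancing the flows into and out of $\{M<k\}$ gives $\sigma_*\PP(E_1)\leq\rho p((k-1)\one)$. Doing the same for $E_{j-1}$ gives $\sigma_*\PP(E_j)\leq(1+\rho)\PP(E_{j-1})$ for $j\geq2$. Hence
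\begin{equation}\label{maxdiag}
\PP(M=k)\leq Cp((k-1)\one)\leq C\PP(S=N(k-1)).
\end{equation}
On $\{\min Q=0\}$ we have $S\leq(N-1)M$. For $1<z<1/\rho$, multiply the second inequality in \eqref{cut} by $z^{j+1}$, sum over a finite range of $j$, and let the range grow. Together with \eqref{maxdiag}, this gives
\[
(1-\rho z)\E z^S\leq\E z^{(N-1)M}\leq1+C\E z^{(N-1)S/N}.
\]
So the radius of convergence $R$ of $\E z^S$ satisfies $R\geq\min\{1/\rho,R^{N/(N-1)}\}$. Proposition \ref{stab} gives $R>1$, and therefore $R\geq1/\rho$. By \eqref{maxdiag}, $\PP(M=k)=O(\rho^{(N-1/2)k})$.

\paragraph{A potential representation.} Put $f(x)=\rho^{-|x|}p(x)$, extended by zero to $\Z^N$. Let $P$ be the jump matrix of the twisted chain, and let $s=f-fP$. The balance equations for $p$ give $s(x)=0$ if $\min x\geq1$, and clearly $s(x)=0$ if $\min x\leq-2$. The remaining values of $s$ involve $f$ only at states with $\min x\leq1$, where $|x|\leq(N-1)\max x+1$. Thus $s$ is summable, and
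\begin{equation}\label{source}
\sum_{\max z\geq k}|s(z)|\leq C\sum_{l\geq k-1}\rho^{-(N-1)l}\PP(M=l)=O(\rho^{k/2}).
\end{equation}
Under $P$, the sum of the coordinates is a simple random walk with positive drift. Hence $G=\sum_{n\geq0}P^n$ is bounded and, for $1<r<1/\rho$,
\[
P^n(z,x)\leq r^{|x|-|z|}\Big(\frac{1/r+\rho r}{1+\rho}\Big)^n.
\]
The last fraction is less than $1$, and $\sum_zf(z)r^{-|z|}=\E(\rho r)^{-S}<\infty$. So $fP^n\to0$ pointwise, and iterating $f=s+fP$ gives $f=sG$.

\paragraph{The leading term.} Let $\max z<\max x=k+1$. Started at $z$, the twisted chain almost surely visits $k\one$, and it cannot visit $x$ earlier. Hence $G(z,x)=G(k\one,x)=:\tilde\psi(x)$. The function $\tilde\psi$ is positive, bounded and invariant under $x\mapsto x+\one$. Taking $z=-l\one$ with $l$ large shows that $\tilde\psi P=\tilde\psi$. By Lemma \ref{gap}, $\tilde\psi$ is a multiple of $\psi$. Therefore, by \eqref{source},
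\[
f(x)=\tilde\psi(x)\sum_zs(z)+\sum_{\max z\geq\max x}s(z)\big(G(z,x)-\tilde\psi(x)\big)=c_*\psi(x)+O(\rho^{(\max x)/2}).
\]
Clearly $c_*\geq0$. If $c_*=0$, then \eqref{maxdiag} gives $\PP(M\geq k)=O(\rho^{(N+1/2)k})$. This is impossible, since \eqref{cut} gives $\PP(M\geq k)\geq\PP(S=Nk)\geq\rho^{Nk}p(0)$.

Finally, $x$ is reached from $(\max x)\one$ by at most $N(\max x-\min x)$ downward jumps. So $\psi(x)\geq\psi(0)c^{\max x-\min x}$ for some $c\in(0,1)$. Any $\eta_0\in(0,1)$ with $c^{\eta_0}\geq\rho^{1/4}$ gives \eqref{rel}.\qed

\section{Proof of Theorem \ref{cone}}\label{appB}
Let $\mathcal{F}=\{y\in\Z^d:1\leq\min y\leq2\}$. Call $\theta^0\in[0,\infty)^d\setminus\{0\}$ \textit{admissible} if $\varphi(\theta^0)=1$, all coordinates of $\nabla\varphi(\theta^0)$ are positive, and
\begin{equation}\label{face}
\sum_{y\in\mathcal{F}}\psi(y)e^{\theta^0\cdot y+\epsilon|y|}<\infty\qquad\text{for some }\epsilon>0.
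\end{equation}

\begin{lemma}\label{adm}
An admissible vector exists. For equal rates there is one that is a multiple of $\one$.
\end{lemma}
\begin{proof}
\textit{Equal rates.} Let $t_0$ be the positive root of $\varphi(t\one)=1$. By symmetry and convexity, $\nabla\varphi(t_0\one)$ is a positive multiple of $\one$. In terms of $u=Nt/k$, formula \eqref{kappa} reads
\[
\kappa_B(t)=e^te^{-u}+\rho te^{-t}\,\frac{e^u-1}{u}+\rho e^{-t}-1-\rho,
\]
which is strictly convex in $u$. At $t=t_0$ it vanishes for $k=1$ and for $k=N$. So it is negative for $1<k<N$, and it remains so for some $t>t_0$. For this $t$, apply Lemma \ref{drift} to the functions $W_B$ with $k\geq2$, as in the proof of Lemma \ref{gap}. They are all $\psi$-integrable. If $y_j\leq2$, then $W_{\{1,j\}}\geq e^{t|y|-Nt}$. This proves \eqref{face}.

\textit{Arbitrary rates.} Let orbit 2 have the largest rate, so that $\sigma_2\geq\sigma_1\geq\sigma_j$ for $j\geq3$. Put
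\[
T=e^{t_0}=\frac{1+\rho\sigma_2}{\rho\sigma_1}>1,\qquad\theta^0=t_0e_2.
\]
Then $\varphi(\theta^0)=1$. The coordinates of $(1+\rho)\nabla\varphi(\theta^0)$ are $(1+\rho\sigma_2)(1-1/T)$ for $j=2$, and $1-1/T+\rho(\sigma_2-\sigma_j)$ for $j\geq3$. All of them are positive.

For sets $B$ of size $k\geq2$ with $2\notin B$, put $\tilde W_B(x)=\exp(t(x_2-\bar x_B))$. List these functions by increasing $k$, followed by the constant $1$. If $2\in A(x)$, then $\tilde W_B(x)\leq1$. If $2\notin A(x)$ and $A(x)\not\subset B$, then $\tilde W_B(x)\leq\tilde W_{B\cup A(x)}(x)$. Both are case (c) of Lemma \ref{drift}. If $A(x)\subset B$, then $\mathcal{L}\tilde W_B(x)=\tilde\kappa_B(t)\tilde W_B(x)$, where
\[
\tilde\kappa_B(t)=e^{-t/k}-1+\rho\sigma_B(e^{t/k}-1)+\rho\sigma_2(e^{-t}-1).
\]
We claim that $\tilde\kappa_B(t_0)<0$. Write $b=T^{1/k}$, $X=b^{k-1}$, $Z=b^{-1}+\cdots+b^{-(k-1)}$ and $q=\sigma_B/\sigma_1$. Then
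\[
\frac{\tilde\kappa_B(t_0)}{1-1/b}=\rho(\sigma_Bb-\sigma_1b^k-\sigma_2Z)\leq\rho\sigma_1b\,(q-X-Z/b).
\]
We have $q\leq k$, which proves the claim if $X\geq k$. Suppose that $X<k$. Since $1/\rho>\sigma_B+\sigma_2$, we also have $q\leq b^k-2$. Average the two bounds on $q$, and use the identity $1+Zb^k=X(1+Z)$, to get
\[
q\leq\frac{k+Z(b^k-2)}{1+Z}=X+\frac{k-1-2Z}{1+Z}.
\]
So it suffices to show that $Z(2+(1+Z)/b)>k-1$. The inequality of arithmetic and geometric means gives $Z\geq(k-1)/\sqrt{bX}$ and $1+Z\geq k/\sqrt X>\sqrt X$. Hence
\[
Z\Big(2+\frac{1+Z}b\Big)>\frac{k-1}{\sqrt b}\Big(\frac2{\sqrt X}+\frac1b\Big).
\]
Now $\log b<(\log k)/(k-1)\leq1/\sqrt k<1/\sqrt X<1$. Therefore $\sqrt b-1/b\leq2\log b<2/\sqrt X$, and the claim follows.

By continuity, all $\tilde\kappa_B(t)$ are negative for some $t>t_0$. Lemma \ref{drift} shows that the $\tilde W_B$ are then $\psi$-integrable. On $\mathcal{F}$, either $y_2\leq2$, or $y_j\leq2$ for some $j\geq3$, in which case $e^{ty_2}\leq e^t\tilde W_{\{1,j\}}$. So $\sum_{y\in\mathcal{F}}\psi(y)e^{ty_2}<\infty$. Together with Lemma \ref{gap}, H\"older's inequality gives \eqref{face}.
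\end{proof}

Let $g=\sum_{n\geq0}\nu^{*n}$. We use the theorem of Ney and Spitzer \cite{ns}; see also \cite[Section 25]{woess}. For an irreducible walk on $\Z^d$, $d\geq2$, with finitely many steps and non-zero mean, it states that
\begin{equation}\label{NS}
g(y)\sim a_0(y)\|y\|^{-(d-1)/2}e^{-I(y)}\qquad\text{as }\|y\|\to\infty,
\end{equation}
uniformly in the direction. Here $a_0$ is positive, continuous and constant along rays.

Fix an admissible $\theta^0$. Put $h(y)=\psi(y)1_{\{\min y\geq1\}}$ and $s=h-h*\nu$. By \eqref{psirec}, $s$ is supported on $\{0\leq\min y\leq1\}$, and its values there involve $\psi$ only on $\mathcal{F}$. So \eqref{face} gives $\sum_z|s(z)|e^{\theta^0\cdot z+\epsilon|z|}<\infty$. In particular, $\hat s(\theta)=\sum_zs(z)e^{\theta\cdot z}$ is smooth near $\theta^0$. Since $h$ is summable, $h*\nu^{*n}\to0$ pointwise, and hence $h=s*g$.

We next show that $\hat s(\theta^0)>0$. The walk with step law $\nu(v)e^{\theta^0\cdot v}$ has positive drift in every coordinate and can jump by $\one$. Started at $\one$, it therefore lies in $\{\min y\geq2\}$ at all times $n\geq1$ with some probability $\chi>0$. Iterate \eqref{psirec}, keeping only the paths that start at $\one$ and then stay in this set. This gives
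\[
\sum_yh(y)e^{\theta^0\cdot y}\geq h(\one)e^{\theta^0\cdot\one}\sum_{n\geq1}\chi=\infty.
\]
For $0<t<1$ we have $\varphi(t\theta^0)<1$, so $h=s*g$ gives
\[
\sum_yh(y)e^{t\theta^0\cdot y}=\frac{\hat s(t\theta^0)}{1-\varphi(t\theta^0)}.
\]
The left side tends to $+\infty$ as $t\uparrow1$, and the denominator has a simple zero at $t=1$. Hence $\hat s(\theta^0)>0$.

Let $U$ consist of the $y\in(0,\infty)^d$ with $\|\theta(y)-\theta^0\|_\infty<\epsilon/2$ and $\hat s(\theta(y))>0$. This open cone contains $\nabla\varphi(\theta^0)$. For fixed $z$, \eqref{NS} gives $g(y-z)/g(y)-e^{\theta(y)\cdot z}\to0$ as $\|y\|\to\infty$. Since $I(y-z)\geq I(y)-\theta(y)\cdot z$, it also gives
\[
g(y-z)/g(y)\leq C(1+\|z\|)^{(d-1)/2}e^{\theta(y)\cdot z}.
\]
By dominated convergence, $h(y)/g(y)-\hat s(\theta(y))\to0$ uniformly in $U$. The theorem follows with $a(y)=a_0(y)\hat s(\theta(y))$.\qed

\section{Proof of Theorem \ref{global}}\label{appC}
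Let $\omega^{(k)}$ be $\omega$ with its first $k$ coordinates replaced by $\bar\omega_k$. The convex set $\Omega$ is compact, because $H_1\leq0$ bounds all coordinates from below, and $H_N\leq0$ means $0\leq\bar\omega_N\leq\log(1/\rho)$. For small $\epsilon>0$, the point $\epsilon(1,2,\ldots,N)$ satisfies all constraints strictly. So the strictly feasible points are dense in $\Omega$.

\paragraph{Upper bound.} Fix a strictly feasible $\omega$. For a permutation $\pi$ and $1\leq k\leq N$, put $B=\{\pi(1),\ldots,\pi(k)\}$ and
\[
W_{\pi,k}(x)=\exp\Big(\sum_j\omega^{(k)}_jx_{\pi(j)}\Big),\qquad V_{\pi,k}(x)=\exp\Big(\sum_{j>k}\omega_jx_{\pi(j)}\Big).
\]
We apply Lemma \ref{drift} to the generator $\mathcal{L}$ of $Q(t)$. List first all $W_{\pi,k}$ by increasing $k$, and then those $V_{\pi,k}$ for which $\bar\omega_k>0$, again by increasing $k$. The list ends with $V_{\pi,N}=1$, taken once. Write $m=\min x$. There are five cases.
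\begin{enumerate}
\item \textit{$W_{\pi,k}$ with $A(x)\not\subset B$.} Swap a minimal orbit outside $B$ into position $k+1$, to obtain $\pi'$. This does not decrease the function, since $\omega$ is increasing. Passing from $k$ to $k+1$ then adds $(\omega_{k+1}-\bar\omega_{k+1})(\bar x_B-m)\geq0$ to the exponent. So $W_{\pi,k}\leq W_{\pi',k+1}$, and (c) holds.

\item \textit{$W_{\pi,k}$ with $A(x)\subset B$, and $m\geq1$ or $\bar\omega_k\leq0$.} If $m\geq1$, then $\mathcal{L}W_{\pi,k}=H_k(\omega)W_{\pi,k}$. If $m=0$, the empty orbits lie in $B$, and $e^{-\bar\omega_k}-1\geq0$ is the largest of the numbers $e^{-\omega_j^{(k)}}-1$. By \eqref{rates},
\[
\mathcal{L}W_{\pi,k}/W_{\pi,k}\leq H_k(\omega)+(e^{-\bar\omega_k}-1)\Big(\sum_i\sigma_i(x)-1\Big)\leq H_k(\omega).
\]
So (a) holds.

\item \textit{$W_{\pi,k}$ with $A(x)\subset B$, $m=0$ and $\bar\omega_k>0$.} Let $l=\max_{i\in B}x_i$. Let $\pi'$ arrange $B$ by increasing length and agree with $\pi$ elsewhere. Since $\omega$ is strictly increasing, summation by parts gives $W_{\pi',1}\geq e^{cl}W_{\pi,k}$. Also $W_{\pi,k}\leq e^{k\bar\omega_kl}V_{\pi,k}$. So (b) holds if $e^{cl}\geq R$, and (c) holds otherwise.

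\item \textit{$V_{\pi,k}$ with $k<N$ and $A(x)\subset B$.} Arrivals leave the function unchanged. The orbits outside $B$ are non-empty and have $\omega_j>0$. So (a) holds.

\item \textit{$V_{\pi,k}$ with $A(x)\not\subset B$.} We have $W_{\pi,k}\geq e^{k\bar\omega_km}V_{\pi,k}$. With $\pi'$ as in case 1, we also have $V_{\pi,k}\leq e^{\omega_{k+1}m}V_{\pi',k+1}$. So (b) holds if $e^{k\bar\omega_km}\geq R$, and (c) holds otherwise.
\end{enumerate}
Hence every $W_{\pi,1}$ has a finite mean, and $p(x)\leq C_\omega e^{-\omega\cdot x^\uparrow}$. Using finite, arbitrarily dense sets of strictly feasible points, we obtain $\log p(x)\leq-J(x)+o(|x|)$.

\paragraph{The optimal path.} Fix a real vector $z$ with $0<z_1<\cdots<z_N$, and let $\omega$ maximize $\omega\cdot z$ over $\Omega$. The gradient $v^k=\nabla H_k(\omega)$ has coordinates
\[
v^k_i=\frac{\rho e^{\bar\omega_k}}k-\frac{e^{-\bar\omega_k}}N\quad(i\leq k),\qquad v^k_i=-\frac{e^{-\omega_i}}N\quad(i>k).
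\]
Since a strictly feasible point exists, the Kuhn--Tucker conditions give
\[
z=\sum_{k=1}^NT_kv^k+\sum_{j=1}^{N-1}m_j(e_j-e_{j+1}),\qquad T_k,m_j\geq0.
\]
Here $T_k=0$ unless $H_k(\omega)=0$, and $m_j=0$ unless $\omega_j=\omega_{j+1}$.

We claim that $\omega$ is strictly increasing. Suppose that $\omega_j=\cdots=\omega_l$ is a maximal block of equal coordinates, with $j<l$. Then
\[
0<z_l-z_j\leq\sum_{j\leq k<l}T_k(v^k_l-v^k_j).
\]
If $j=1$, each difference $v^k_l-v^k_j$ equals $-\rho e^{\omega_1}/k<0$, a contradiction. If $j>1$, put $D=\sum_{i<j}(\omega_j-\omega_i)>0$ and $u=D/k$. For $j-1\leq k\leq l$,
\[
H_k(\omega)=\rho e^{\omega_j}e^{-u}+\frac{De^{-\omega_j}}N\,\frac{e^u-1}u+\text{a term independent of }k.
\]
This is strictly convex in $u$, and non-positive at $k=j-1$ and $k=l$. So $H_k(\omega)<0$ and $T_k=0$ for $j\leq k<l$, again a contradiction. The claim follows, and with it $z=\sum_kT_kv^k$.

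Let $k<N$ and $T_k>0$. Then $H_k(\omega)=0$ and $H_k(\omega^{(k+1)})=H_{k+1}(\omega)\leq0$. By convexity,
\[
0\geq v^k\cdot(\omega^{(k+1)}-\omega)=(\omega_{k+1}-\bar\omega_{k+1})(v^k_1-v^k_{k+1}).
\]
Therefore
\begin{equation}\label{sorted}
v^k_1=\cdots=v^k_k\leq v^k_{k+1}\leq\cdots\leq v^k_N<0.
\end{equation}
Since $z$ is positive, $T_Nv^N=\ell\one$ for some $\ell>0$. Thus $H_N(\omega)=0$ and $v_1^N>0$, which forces $\bar\omega_N=\log(1/\rho)$. This is the largest value of $\bar\omega_N$ on $\Omega$. By continuity of $J$, it follows that
\begin{equation}\label{shift}
J(x+t\one)=J(x)+Nt\log(1/\rho)\qquad\text{for all }x\geq0,\ t\geq0.
\end{equation}
Let $\zeta$ be the path that starts at $\ell\one$ and moves with velocity $v^k$ for a time $T_k$, successively for $k=N-1,\ldots,1$. It ends at $z$. By \eqref{sorted}, all its coordinates stay at least $z_1$, and during phase $k$ its first $k$ coordinates are minimal.

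\paragraph{Lower bound.} Start a process $Y$ on $\Z^N$ at $\lfloor n\ell\rfloor\one$. During phase $k$, which lasts $nT_k$, a smallest coordinate increases at rate $\rho e^{\bar\omega_k}$, and coordinate $i$ decreases at rate $e^{-\omega^{(k)}_i}/N$. Let $\Delta(t)=Y(t)-n\zeta(t/n)$. Its drift is $\rho e^{\bar\omega_k}(b-b')$, where $b$ and $b'$ are the uniform probability vectors on $A(Y(t))$ and on $\{1,\ldots,k\}$. Since
\[
\Delta\cdot(b-b')=(\min Y-Y\cdot b')+n(\min\zeta-\zeta\cdot b)\leq0,
\]
the process $\|\Delta(t)\|^2-Ct$ is a supermartingale. By the maximal inequality, $\sup_t\|\Delta(t)\|\leq n^{2/3}$ with probability tending to one. For large $n$, no orbit empties on this event.

Let $a_k$ and $d_{k,i}$ count the arrivals and the departures from orbit $i$ during phase $k$. Since $T_kH_k(\omega)=0$, the log-likelihood ratio of $Q(\cdot)$ with respect to $Y(\cdot)$ on the above event is
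\[
\sum_{k<N}\Big(-\bar\omega_ka_k+\sum_i\omega_i^{(k)}d_{k,i}\Big).
\]
By the law of large numbers for these Poisson variables, it equals
\[
-n\sum_{k<N}T_k\,\omega\cdot v^k+o(n)=-n\omega\cdot(z-\ell\one)+o(n)
\]
in probability. Theorem \ref{first} gives $p(\lfloor n\ell\rfloor\one)\geq c\rho^{Nn\ell}=ce^{-n\ell\,\omega\cdot\one}$. By stationarity,
\[
\PP(\|Q-nz\|\leq n^{2/3})\geq e^{-nJ(z)+o(n)}.
\]
So some state $x'$ within distance $n^{2/3}$ of $nz$ has $p(x')\geq e^{-nJ(z)+o(n)}$.

Now take states $x$ with $n=|x|\to\infty$ and $x/n\to\xi$. After relabelling, $\xi$ is non-decreasing. Choose a strictly increasing $z$ with $\xi_i<z_i\leq\xi_i+\delta$ for all $i$. For large $n$ we have $x'\geq x$. The balance equations give $p(v-e_i)\geq cp(v)$ whenever $v_i\geq1$, so $p(x)\geq c^{N\delta n+o(n)}p(x')$. Letting $\delta\downarrow0$ yields $\log p(x)\geq-J(x)+o(|x|)$. This is uniform, because the set of directions $\xi$ is compact.

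For the second assertion, put $t=\lceil(\max x)/\eta_0\rceil$. By \eqref{rel}, $c_*\rho^{|x|}\psi(x)\sim\rho^{-Nt}p(x+t\one)$. The first assertion and \eqref{shift} complete the proof.\qed

\end{document}
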